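# Almost Isometric Transformations onto Integer Spheres: Optimal Distortion at the Cost of IDFace

Claude

*Autonomous unpublished manuscript*

## Abstract

IDFace (Kim et al., ICCV 2025) matches encrypted face templates using additions only. It replaces each unit vector of $\mathbb R^d$ by a ternary vector with $\alpha$ nonzero entries. For $\alpha\approx 2d/3$, its main theorem says that this changes the inner product of a uniformly random pair at a given angle by at most $0.111+o(1)$, with high probability.

We make this distortion tend to zero, under the same definition and with no increase in homomorphic cost. The new transformation takes values in the integer vectors of squared norm $\alpha$. For $\alpha\le d$ and failure probability $\delta$ below an absolute constant, we prove that the best distortion such a map can guarantee at every angle is $\Theta(\min\{1,(\log(1/\delta)/\alpha)^{1/3}\})$. As $\alpha\to\infty$ with $\alpha\le d$, the best root mean square distortion at the worst angle is $(1+o(1))(12\alpha)^{-1/3}$. A larger alphabet is necessary: every ternary map of constant weight has distortion at least $0.11-2\delta-O(d^{-1/2})$ at some angle.

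## 1. Introduction

A face recognition system represents a face by a unit vector, called a template, and compares templates by their inner product. Since a face can be reconstructed from its template, templates should be stored encrypted. Homomorphic encryption allows them to be matched in that form, but it is slow on real-valued data.

Kim, Paik, Hwang, Kim, Shin and Seo [1] address this with IDFace. Their transformation $T_\alpha$ keeps the signs of the $\alpha$ coordinates of largest magnitude and sets the others to zero. A score then costs only additions, and many scores fit in one plaintext slot. Their Proposition 1 states that $T_\alpha$ is an almost isometry, with limiting distortion $0.111$ at the ratio $\alpha/d=341/512$. They ask for a transformation that preserves inner products more accurately.

### 1.1. Contribution

We answer this question and determine how much accuracy is possible for a given squared norm.

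Our first observation is that the homomorphic costs of IDFace are bounded in terms of the squared norm $\alpha$ of the transformed template. Any integer vector of that norm can therefore be used. We give a deterministic, data-independent map which spends the norm on $k$ coordinates, for $2\le k\le\min\{\alpha,d-4\}$. At each angle, its distortion is at most
$$\frac{k}{12\alpha}+C\sqrt{\frac{\log(2/\delta)}{k}}$$
with probability greater than $1-\delta$ (Proposition 1). For $\alpha=\lfloor 2d/3\rfloor$ and $\delta=1/d$, a suitable $k$ replaces $0.111+o(1)$ by $O((\log d/d)^{1/3})$.

Our second contribution is a set of lower bounds, valid for arbitrary measurable maps and any output dimension. Throughout the range $\alpha\le d$ of IDFace, the new map has the optimal order for every sufficiently small $\delta$ (Proposition 2). It also has the optimal asymptotic constant in mean square (Proposition 3). Finally, the constant $0.111$ of [1] is within about $0.001$ of the best that any constant-weight ternary map can reach in the limit (Proposition 4).

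### 1.2. Related Works

The map $T_\alpha$ appears in IronMask [2], and sparse ternary codes were studied for similarity search in [3]. Recent work on encrypted identification uses integer quantization and evaluates its accuracy experimentally [4]. Sablayrolles et al. [5] used the integer points of a sphere as a codebook. Sweeping over the scale of a rounding appears in extended RaBitQ [6].

The closest analysis to our upper bound is that of Li and Slawski [7], who study the bias and variance of inner products of quantized random projections. Other work [8, 9, 10] optimizes the number of bits and allows the estimator to be rescaled. In our setting the score must be the cosine of two codewords, and the resource is their norm. We know of no earlier determination of the optimal distortion in this setting.

Our lower bounds use three-point tests in the spirit of Blum, Luby and Rubinfeld [11], and Borell's theorem [12]. Lemma 7 adapts known lower bounds for sketching [13, 14], with randomized rounding as in [8].

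## 2. Preliminaries

**Notation.** Throughout, $d\ge2$, all maps are measurable, and logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between lines. We write $[t]$ for a nearest integer to $t$, applied coordinatewise to vectors. The standard normal density and distribution function are $\phi$ and $\Phi$. For a positive integer $\alpha$, let
$$\mathcal L^D_\alpha=\{z\in\mathbb Z^D:\|z\|^2=\alpha\},\qquad \mathcal Z^D_\alpha=\mathcal L^D_\alpha\cap\{0,\pm1\}^D .$$

### 2.1. Almost Isometry

Let $\mu_\theta$ be the uniform distribution on pairs $x,y\in\mathbb S^{d-1}$ with $\langle x,y\rangle=\cos\theta$. For $T:\mathbb S^{d-1}\to\mathcal L^D_\alpha$, put
$$\Delta(x,y)=\frac{\langle Tx,Ty\rangle}{\alpha}-\langle x,y\rangle .$$

**Definition 1** ([1, Definition 2], applied to $T/\sqrt\alpha$). The map $T$ is an *$(\epsilon,\delta,\theta)$-isometry* if $\Pr_{\mu_\theta}[|\Delta|<\epsilon]>1-\delta$.

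We call $T$ an *$(\epsilon,\delta)$-isometry* if this holds for every $\theta\in(0,\pi)$. We also set
$$\operatorname{rms}(T)=\sup_{\theta\in(0,\pi)}(\mathbb E_{\mu_\theta}\Delta^2)^{1/2}.$$
Note that $|\Delta|\le2$ always.

### 2.2. Encrypted Matching

We recall the matching step of IDFace, with the same $\alpha$ for enrollment and queries. Write an integer vector as $z=z^+-z^-$, using its positive and negative parts. Enrolled vectors $z_1,z_2,\dots$ are packed into the two vectors $\sum_jp^{j-1}z_j^{\pm}$, where $p>\alpha$. Each of the $2d$ coordinates is stored in its own encrypted column.

Given a query $q$, the server computes encryptions of $\sum_jp^{j-1}S_j^+$ and $\sum_jp^{j-1}S_j^-$, where
$$S_j^+=\langle z_j^+,q^+\rangle+\langle z_j^-,q^-\rangle,\qquad S_j^-=\langle z_j^+,q^-\rangle+\langle z_j^-,q^+\rangle .$$
If $0\le S_j^\pm<p$, the key holder reads the base-$p$ digits and obtains $\langle z_j,q\rangle=S_j^+-S_j^-$.

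## 3. Proposed Method

Fix $2\le k\le\min\{\alpha,d-4\}$, and let $P$ be the projection onto the first $k$ coordinates. We stretch $Px$ and round it, stopping just before the squared norm would exceed $\alpha$. Four more coordinates absorb the remainder.

**Algorithm 1: the transformation $Q_{k,\alpha}:\mathbb S^{d-1}\to\mathcal L^d_\alpha$.**

1. Set $u=Px/\|Px\|$, or a fixed unit vector if $Px=0$. Set $z=0\in\mathbb Z^k$.
2. Let $i$ be the first index minimizing $(|z_i|+\frac12)/|u_i|$, and let $r$ be the minimum.
3. If $\|z\|^2+2|z_i|+1\le\alpha$, add $\operatorname{sgn}(u_i)$ to $z_i$ and return to Step 2.
4. By Lagrange's theorem, write $\alpha-\|z\|^2=n_1^2+\dots+n_4^2$, using a fixed table. Output $(z,n_1,\dots,n_4,0,\dots,0)$.

There are at most $\alpha$ increments, so a heap gives running time $O(d+\alpha\log k)$.

**Proposition 1.** *For $2\le k\le\min\{\alpha,d-4\}$ and every $\delta\in(0,1)$, the map $Q_{k,\alpha}$ is an $(\epsilon,\delta)$-isometry with*
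$$\epsilon=\frac{k}{12\alpha}+C\sqrt{\frac{\log(2/\delta)}{k}} .$$

The proof is in Appendix B.

**Remarks.** For $(d,\alpha,k)=(512,341,256)$, the first term is below $0.063$. Like the number $0.111$ in [1], it is the term that remains when the parameters grow in proportion. We have not computed $C$, so it is not a numerical guarantee at $d=512$.

Definition 1 compares the raw score with the cosine. A recognition system can compensate for a monotone bias by changing its threshold, so our results make no claim about benchmark recognition rates.

## 4. Analyses on the Transformation

### 4.1. Efficiency Analysis

Let $z,q\in\mathcal L^d_\alpha$. By Cauchy–Schwarz,
$$0\le S^\pm\le\sum_i|z_i||q_i|\le\alpha,$$
so the packing base $p$ is unchanged.

Each encrypted output is a sum of $\|q\|_1$ stored ciphertexts, counted with repetition, and $\|q\|_1\le\|q\|^2=\alpha$. Thus neither the $\ell_1$ norm nor the $\ell_2$ norm of the coefficients exceeds its value for a ternary query. Moreover, $Q_{k,\alpha}$ uses only $k+4$ fixed coordinates. This saves storage and gives $\|q\|_1\le\sqrt{(k+4)\alpha}$.

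| Per packed batch | $T_\alpha$ [1] | $Q_{k,\alpha}$ |
|---|---|---|
| Additions | $2(\alpha-1)$ | at most $2(\min\{\alpha,\sqrt{(k+4)\alpha}\}-1)$ |
| Multiplications and rotations | $0$ | $0$ |
| Packing base | $p>\alpha$ | $p>\alpha$ |
| Encrypted columns | $2d$ | $2(k+4)$ |

### 4.2. Accuracy Analysis

Balancing the two terms of Proposition 1 gives a cube-root rate. No map of the same norm does better.

**Proposition 2.** *There is an absolute $\delta_0>0$ with the following property. Let $1\le\alpha\le d$ and $0<\delta\le\delta_0$, and put*
$$\epsilon_*=\min\Big\{1,\Big(\frac{\log(1/\delta)}{\alpha}\Big)^{1/3}\Big\}.$$
*Some map into $\mathcal L^d_\alpha$ is a $(C\epsilon_*,\delta)$-isometry. Conversely, for every $D$, every $(\epsilon,\delta)$-isometry into $\mathcal L^D_\alpha$ has $\epsilon\ge c\,\epsilon_*$.*

In mean square we also obtain the leading constant.

**Proposition 3.** *As $\alpha\to\infty$, uniformly in $d\ge\alpha$,*
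$$\inf_{D}\ \inf_{T:\mathbb S^{d-1}\to\mathcal L^D_\alpha}\operatorname{rms}(T)=(1+o(1))\,(12\alpha)^{-1/3}.$$
*The map $Q_{k,\alpha}$ with $k=\lceil(12\alpha)^{2/3}\rceil$ attains this asymptotic value.*

Ternary maps cannot have vanishing distortion, whatever their length and weight.

**Proposition 4.** *For all $D$ and $\alpha$, every $(\epsilon,\delta)$-isometry $T:\mathbb S^{d-1}\to\mathcal Z^D_\alpha$ satisfies $\epsilon\ge0.11-2\delta-C/\sqrt d$.*

The proofs are in Appendices C, D and E.

## 5. Conclusion and Further Directions

Replacing ternary vectors by integer vectors of the same norm removes the constant distortion of IDFace without raising its homomorphic cost. For $\alpha\le d$ and small $\delta$, the resulting rate is optimal.

Three questions remain. The first is the leading constant in Proposition 2. The second is the optimal rate when $\alpha$ is much larger than $d$. The third is how the transformation performs on real face templates, which are not uniformly distributed.

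# Supplementary Material

## A. Gaussian Tools

Let $G,H$ be independent standard Gaussian vectors in $\mathbb R^d$. For $\theta\in(0,\pi)$ and $\rho=\cos\theta$, put
$$X=G,\qquad Y=\cos\theta\,G+\sin\theta\,H .$$
We call $(X,Y)$ a *$\rho$-correlated pair*. A map on the sphere is extended by $T(g)=T(g/\|g\|)$, and $T_i$ denotes its $i$-th coordinate. Norms of functions refer to the standard Gaussian measure $\gamma$.

**Fact 1** (Bernstein; [15, §2.8]). If $Z_1,\dots,Z_n$ are i.i.d. and $\mathbb Ee^{|Z_1|/M}\le2$, then for $0<\eta\le1$,
$$\Pr\Big[\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|>M\eta\Big]\le2e^{-cn\eta^2}.$$

**Fact 2** (Hermite expansion; [16, Ch. 11]). If $f^{=j}$ is the degree-$j$ part of $f\in L^2(\gamma)$, then $\mathbb Ef(X)f(Y)=\sum_j\rho^j\|f^{=j}\|_2^2$. An odd function has only odd degrees. A polynomial $g$ of degree at most $J$ satisfies $\mathbb E\|\nabla g\|^2\le J\|g\|_2^2$.

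**Fact 3** (Hypercontractivity; [16, Ch. 11]). If $p,q\ge1$ and $(p-1)(q-1)\ge\rho^2$, then $\mathbb E|f(X)g(Y)|\le\|f\|_p\|g\|_q$.

**Fact 4** (Borell [12]). Let $0<\rho<1$. Among sets $A,B$ of given Gaussian measures, $\Pr[X\in A,Y\in B]$ is largest for parallel half-spaces. Taking complements, it is smallest for oppositely directed half-spaces.

Let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $G,H$. Then
$$x=e_1,\qquad y=\cos\theta\,e_1+\sin\theta\,e_2 \tag{1}$$
has law $\mu_\theta$. Consider the Gram matrix of the first $n$ coordinates of $G,H$, divided by $n$. Let $\mathcal E_n(\eta)$ be the event that it is entrywise within $\eta$ of the identity. By Fact 1, this event fails with probability at most $6e^{-cn\eta^2}$.

**Lemma 1.** *Let $\eta$ be at most a small absolute constant $\eta_0$, and let $\Theta$ be the angle between $X$ and $Y$.*

*(a) On $\mathcal E_d(\eta)$, the vectors $\sqrt d\,x-X$ and $\sqrt d\,y-Y$ are linear combinations of $G,H$ with coefficients $O(\eta)$.*

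*(b) Given $\Theta$, the directions of $X,Y$ have law $\mu_\Theta$. For all $t>0$, $\Pr[|\cos\Theta-\rho|>t]\le Ce^{-cdt^2}$.*

*(c) Let $T$ map into $\mathcal L^D_\alpha$, with $\mathbb E_{\mu_\theta}|\Delta|\le\epsilon$ for all $\theta$. Put $w_j=\alpha^{-1}\sum_i\|T_i^{=j}\|_2^2$, so that $\sum_jw_j=1$. Then for $0<\rho<1$,*
$$\sum_{j\text{ odd}}w_j\rho^j\ge\rho-\epsilon-C/\sqrt d . \tag{2}$$

*Proof.* The Gram–Schmidt coefficients are smooth functions of the Gram matrix near the identity, which gives (a).

The first claim of (b) follows from rotation invariance. On $\mathcal E_d(\eta)$ we have $\cos\Theta=\rho+O(\eta)$. This gives the tail bound for small $t$, and hence for all $t\le2$ after adjusting constants. The event is empty for $t>2$.

For (c), part (b) and Fact 2 show that $\sum_jw_j(\pm\rho)^j$ is within $\epsilon+C/\sqrt d$ of $\pm\rho$. Subtract the two estimates. ∎

## B. Proof of Proposition 1

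We compare the algorithm with coordinatewise rounding of a Gaussian vector at a fixed scale.

- *Lemma 2* shows that the output is a rounding of $ru$.
- *Lemma 3* replaces the data-dependent scale by a deterministic one.

**Lemma 2.** *At termination, $|z_i-ru_i|\le\frac12$ for all $i$, and $0\le\alpha-\|z\|^2\le2\sqrt\alpha$. Moreover, $\|[tu]\|^2\le\alpha$ for $0<t<r$, and $\|[tu]\|^2>\alpha$ for $t>r$.*

*Proof.* The algorithm processes the thresholds $(n-\frac12)/|u_i|$, $n\ge1$, in nondecreasing order. These are the values of $t$ at which $|[tu_i]|$ increases. It stops at the first threshold $r$ whose increment would take the squared norm above $\alpha$. This proves the first and last claims. At the stopping index, $\alpha-\|z\|^2\le2|z_i|\le2\sqrt\alpha$. ∎

Let
$$V(t)=\mathbb E\big([tX_1]^2\big)=2\sum_{n\ge1}(2n-1)\,\Phi\big(-(n-\tfrac12)/t\big),$$
and define $s$ by $V(s)=\alpha/k$. Since $|\sqrt{V(s)}-s|\le\frac12$ and $\alpha\ge k$, we have $s\ge\frac12$ and $s^2\asymp\alpha/k$.

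Use the coupling (1). Write $u,r,z$ for the final values of the algorithm on $x$, and $u',r',z'$ for those on $y$. Put $\Lambda_i=1+(G_i^2+H_i^2)^{1/2}$.

**Lemma 3.** *For $0<\eta\le\eta_0$ there are nonnegative variables $O_i,O_i'$, given by two fixed functions of $(G_i,H_i)$, such that*
$$O_i,O_i'\le Cs\Lambda_i,\qquad \mathbb E\,\Lambda_i(O_i+O_i')\le Cs\eta .$$
*Outside an event of probability $Ce^{-ck\eta^2}$, every $i\le k$ satisfies*
$$|ru_i-sX_i|\le Cs\eta\Lambda_i,\qquad |z_i-[sX_i]|\le O_i, \tag{3}$$
*and the same holds for $r',u',z',Y,O'$.*

*Proof.* We have $V'(t)=4\sum_na_n^2\phi(a_n)$, where $a_n=(n-\frac12)/t$. For $t\ge\frac14$, at least $4t$ of the $a_n$ lie in $[1,9]$, so $V'(t)\ge ct$. Hence $V(s(1\pm\eta))$ differs from $\alpha/k$ by at least $cs^2\eta$.

Apply Fact 1 with $M=Cs^2$. Outside an event of the stated probability,
$$\|[s(1-\eta)PX]\|^2<\alpha<\|[s(1+\eta)PX]\|^2 .$$
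By Lemma 2, $r$ then lies between $s(1-\eta)\|PX\|$ and $s(1+\eta)\|PX\|$. On $\mathcal E_k(\eta)$ this gives $r=s\sqrt k\,(1+O(\eta))$. Since $r'$ has the same law as $r$, it satisfies the same estimate with the same probability.

On $\mathcal E_d(\eta)\cap\mathcal E_k(\eta)$, Lemma 1(a) gives $\sqrt k\,u_i=X_i+O(\eta\Lambda_i)$ and $\sqrt k\,u_i'=Y_i+O(\eta\Lambda_i)$. This proves the first inequality of (3), with some constant $C_1$.

Let $O_i$ count the points of $\mathbb Z+\frac12$ at distance at most $C_1s\eta\Lambda_i$ from $sX_i$. Define $O_i'$ likewise for $sY_i$. The second inequality of (3) and the bounds $O_i,O_i'\le Cs\Lambda_i$ follow.

It remains to bound the mean. For fixed $w$, the number of points of $\mathbb Z+\frac12$ within $w$ of $sg$ is periodic in $g$, with period $1/s\le2$ and mean $2w$. Its integral over $[-j,j]$ is therefore at most $2w(2j+2)$. The annulus $j\le\Lambda_i<j+1$ lies in $[-j,j]^2$, and the Gaussian density on it is at most $e^{-(j-1)^2/2}$. Thus
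$$\mathbb E\,\Lambda_iO_i\le Cs\eta\sum_{j\ge1}j^4e^{-(j-1)^2/2}\le Cs\eta .$$
A rotation of the plane gives the same bound for $O_i'$. ∎

*Proof of Proposition 1.* Let $k^{-1/2}\le\eta\le\eta_0$. On the event of Lemma 3, the numbers $z_i,z_i',[sX_i],[sY_i]$ are all $O(s\Lambda_i)$. Hence
$$\Big|\langle z,z'\rangle-\sum_{i\le k}[sX_i][sY_i]\Big|\le C\sum_{i\le k}s\Lambda_i(O_i+O_i').$$
Both sums have i.i.d. terms bounded by $Cs^2\Lambda_i^2$, so Fact 1 applies with $M=Cs^2$. The sum on the right has mean $O(ks^2\eta)=O(\alpha\eta)$. By Lemma 2, the four padding coordinates contribute at most $2\sqrt\alpha\le2\alpha\eta$ to the inner product. Therefore, outside an event of probability $Ce^{-ck\eta^2}$,
$$\Big|\frac{\langle Q_{k,\alpha}x,Q_{k,\alpha}y\rangle}{\alpha}-K(\rho)\Big|\le C\eta,\qquad K(\rho):=\frac{\mathbb E\big([sX_1][sY_1]\big)}{V(s)} .$$

By Fact 2, $K(\rho)=\sum_{j\text{ odd}}v_j\rho^j$ with $v_j\ge0$ and $\sum_jv_j=1$. Hence $|K(\rho)-\rho|\le1-v_1$. The Fourier series of $\operatorname{dist}(\cdot,\mathbb Z)^2$ gives
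$$\mathbb E\big([sX_1]-sX_1\big)^2=\frac1{12}+\sum_{n\ge1}\frac{(-1)^n}{\pi^2n^2}e^{-2\pi^2n^2s^2}\le\frac1{12}. \tag{4}$$
The degree-one part of a function is its best linear approximation, so
$$1-v_1\le\frac1{12V(s)}=\frac{k}{12\alpha}.$$

Now take $\eta=C\sqrt{\log(2/\delta)/k}$ with $C$ large. If this exceeds $\eta_0$, the claim follows from $|\Delta|\le2$. ∎

## C. Proof of Proposition 2

Put $\ell=\log(1/\delta)$. We take $\delta_0\le1/e$, so that $\ell\ge1$.

For the upper bound, suppose first that $\ell\le\alpha/100$. Then $k=\lceil(\alpha^2\ell)^{1/3}\rceil$ is admissible, and Proposition 1 gives the claim. If $\ell>\alpha/100$, any map into $\mathcal L^d_\alpha$ works.

The lower bound follows from the next lemma.

**Lemma 4.** *There are absolute $\epsilon_0,\delta_0,c_0>0$ such that every $(\epsilon,\delta)$-isometry into $\mathcal L^D_\alpha$ with $\delta\le\delta_0$ and $\sqrt{\ell/d}\le\epsilon\le\epsilon_0$ satisfies $\epsilon^3\alpha\ge c_0\ell$.*

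To deduce the proposition, fix $0<c_1<\min\{\epsilon_0^2,c_0^2\}$. Scores are multiples of $1/\alpha$, so the angle with $\cos\theta=1/(2\alpha)$ forces $\epsilon\ge1/(2\alpha)$. This settles bounded $\alpha$, and we may assume $c_1\alpha\ge\log(1/\delta_0)$. We may also assume $\epsilon\le\epsilon_0$.

Put $\ell'=\min\{\ell,c_1\alpha\}$ and $\epsilon'=\max\{\epsilon,\sqrt{\ell'/\alpha}\}$. Since $\alpha\le d$, Lemma 4 applies to $(\epsilon',e^{-\ell'})$. It gives
$$\epsilon'^3\ge c_0\ell'/\alpha>(\ell'/\alpha)^{3/2}.$$
Hence $\epsilon=\epsilon'\ge(c_0\ell'/\alpha)^{1/3}$, as required.

We prove Lemma 4 in three steps.

- *Lemma 5* shows that most codewords have $O(\epsilon\alpha)$ nonzero entries.
- *Lemma 6* finds one set of $O(\epsilon\alpha)$ coordinates that carries nearly all of the norm of most codewords.
- *Lemma 7* shows that such a set has $\Omega(\ell/\epsilon^2)$ elements.

Since $d\epsilon^2\ge\ell$, Lemma 1(b) lets us enlarge $\epsilon$ by a constant factor and double $\delta$ so that, in addition,
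$$\Pr\big[|\langle TX,TY\rangle/\alpha-\rho|>\epsilon\big]\le\delta \tag{5}$$
for every $\rho$-correlated pair. This affects only the constants in Lemma 4. We assume (5) from now on, with $\epsilon$ and $\delta$ below small absolute constants.

**Lemma 5.** *For uniform $v\in\mathbb S^{d-1}$, the vector $Tv$ has at most $144\epsilon\alpha$ nonzero entries with probability at least $1-15\delta$.*

*Proof.* Let $(v,w)$ be a uniform orthonormal pair, and let $t$ be independent and uniform in $(0,1)$. Put
$$x=\tfrac t2v+\sqrt{1-t^2/4}\,w,\qquad y=\tfrac t2v-\sqrt{1-t^2/4}\,w .$$
Then $x+y=tv$. Given $t$, each pair among $x,y,v$ is uniform at a fixed angle. So with probability at least $1-3\delta$,
$$\|Tx+Ty-t\,Tv\|^2=2\alpha\big(\Delta(x,y)-t\Delta(x,v)-t\Delta(y,v)\big)\le6\epsilon\alpha .$$
Since $Tx+Ty$ is an integer vector, the left side is at least
$$\Sigma=\sum_i\operatorname{dist}(t\,T_i(v),\mathbb Z)^2 .$$

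Fix $v$, and suppose $Tv$ has $n$ nonzero entries. Then $\mathbb E_t\Sigma=n/12$ and $\Sigma\le n/4$, so $\Pr_t[\Sigma>n/24]\ge\frac15$. It follows that $\frac15\Pr[n>144\epsilon\alpha]\le3\delta$. ∎

**Lemma 6.** *There are a set $I$ of at most $C\epsilon\alpha$ coordinates and a set $A\subset\mathbb R^d$ with $\gamma(A)\ge0.9$ such that $\sum_{i\notin I}T_i(g)^2\le480\epsilon\alpha$ for all $g\in A$.*

*Proof.* Let $W_1,W_2,W_3$ be jointly Gaussian standard vectors with pairwise correlation $-\frac12$. Let $\Omega_0$ be the set of triples for which each $TW_j$ has at most $144\epsilon\alpha$ nonzero entries and
$$\|TW_1+TW_2+TW_3\|^2\le6\epsilon\alpha .$$
This set is symmetric. By Lemma 5 and (5), $\Pr[\Omega_0]\ge1-48\delta$.

We repeatedly discard points that lie in too few good triples. Put $\mathcal C_0=\mathbb R^d$ and
$$\mathcal C_{n+1}=\{g\in\mathcal C_n:\Pr[\Omega_0\cap\mathcal C_n^3\mid W_1=g]\ge\tfrac16\}.$$
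Let $\mathcal C=\bigcap_n\mathcal C_n$ and $\Omega=\Omega_0\cap\mathcal C^3$. Passing to the limit gives
$$\Pr[\Omega\mid W_1=g]\ge\tfrac16\qquad(g\in\mathcal C). \tag{6}$$
Step $n$ removes good triples of probability at most $\frac36\gamma(\mathcal C_n\setminus\mathcal C_{n+1})$. Hence
$$\gamma(\mathcal C)\ge\Pr[\Omega]\ge1-48\delta-\tfrac12\big(1-\gamma(\mathcal C)\big),$$
so $\gamma(\mathcal C)\ge1-96\delta$.

Put $f_i=T_i\mathbf 1_{\mathcal C}$ and $p_i=\gamma(f_i\ne0)$. By (6), every point of $\mathcal C$ lies in a good triple, so $\sum_ip_i\le144\epsilon\alpha$. The set $I=\{i:p_i>24^{-3}\}$ therefore has at most $C\epsilon\alpha$ elements.

For $i\notin I$, Fact 3 and Hölder's inequality give
$$\mathbb E|f_i(W_1)f_i(W_2)|\le\|f_i\|_{3/2}^2\le p_i^{1/3}\|f_i\|_2^2\le\tfrac1{24}\|f_i\|_2^2 .$$
Expanding the square and using (6) for the diagonal terms,
$$\mathbb E\Big[\mathbf 1_\Omega\Big(\sum_{j=1}^3T_i(W_j)\Big)^2\Big]\ge\Big(\frac36-\frac6{24}\Big)\|f_i\|_2^2=\frac14\|f_i\|_2^2 .$$
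Summing over $i\notin I$ gives $\sum_{i\notin I}\|f_i\|_2^2\le24\epsilon\alpha$. By Markov's inequality, the required bound holds on a set of measure at least $1-96\delta-\frac1{20}\ge0.9$. ∎

**Lemma 7.** *Let $U$ map $\mathbb R^d$ into the unit ball of $\mathbb R^k$, and let $0<\tau<\frac15$. Suppose that:*

- *$\Pr[\langle UX,UY\rangle>\tau]\le\delta$ for independent $X,Y$;*
- *$\Pr[\langle UX,UY\rangle\ge4\tau]\ge\frac34$ at correlation $\rho=5\tau$.*

*If $\delta\le1/64$, then $k\ge c\,\ell/\tau^2$.*

*Proof.* Put $B=\ell/\tau^2$ and $\kappa=k/B$. We may assume $0<\kappa\le1$. Round each coordinate of $UX$, independently and without bias, to an adjacent multiple of $B^{-1/2}$. Call the result $M$.

The vector $\sqrt B\,M$ is an integer point of norm at most $2\sqrt B$. The unit cubes centered at such points lie in a ball of radius $\frac52\sqrt B$. Comparing volumes, $M$ takes $N\le(C/\kappa)^{k/2}$ values.

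Given $X,Y$, Hoeffding's inequality bounds each of the two tails of $\langle M-UX,UY\rangle$ beyond $\tau$ by $e^{-2B\tau^2}=\delta^2$. So the event $\langle M,UY\rangle>2\tau$ has probability at most $2\delta$ under independence, and at least $\frac12$ at correlation $\rho$.

For each value $m$, put
$$a_m(g)=\Pr[M=m\mid X=g],\qquad \pi_m=\mathbb Ea_m(X),\qquad b_m=\Pr[\langle m,UY\rangle>2\tau].$$
The bound under independence says $\sum_m\pi_mb_m\le2\delta$. Apply Fact 3 with exponents $p=1+\rho^2$ and $2$, using $0\le a_m\le1$. Then Cauchy–Schwarz and concavity give
$$\frac12\le\sum_m\pi_m^{1/p}b_m^{1/2}\le\Big(\sum_m\pi_mb_m\Big)^{1/2}\Big(\sum_m\pi_m^{2/p-1}\Big)^{1/2}\le\sqrt{2\delta}\,N^{\rho^2}.$$
Thus $\log N\ge\ell/(4\rho^2)=B/100$. Comparing with the upper bound on $N$ yields $\kappa\log(C/\kappa)\ge1/50$, so $\kappa\ge c$. ∎

*Proof of Lemma 4.* Take $I$ and $A$ from Lemma 6. Put $U=\alpha^{-1/2}\mathbf 1_A\,(T_i)_{i\in I}$ and $\tau=481\epsilon$.

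If $X,Y\in A$, then $\langle UX,UY\rangle$ is within $480\epsilon$ of $\langle TX,TY\rangle/\alpha$. Otherwise it is zero. By (5), the first hypothesis of Lemma 7 holds, and the second holds with probability at least $0.8-\delta\ge\frac34$. Therefore
$$C\epsilon\alpha\ge|I|\ge c\,\ell/\epsilon^2 . \qquad ∎$$

## D. Proof of Proposition 3

### D.1. Upper Bound

Let $k=\lceil(12\alpha)^{2/3}\rceil$ and $b=k/(12\alpha)$. Then $b\sim k^{-1/2}\sim(12\alpha)^{-1/3}$ and $s\asymp k^{1/4}$. We use the notation of Appendix B with $\eta=k^{-2/5}$, so that $s\eta\to0$. All estimates below are uniform in $\theta$ and in $d\ge\alpha$.

**The projection error.** Put $\hat\rho=\langle u,u'\rangle$. On $\mathcal E_k(\eta)\cap\mathcal E_d(d^{-2/5})$, Lemma 1(a) and a Taylor expansion give
$$\hat\rho=\rho+Z+O(\eta^2+d^{-2/5}),\qquad Z=\frac1k\sum_{i\le k}\Big(X_iY_i-\frac\rho2(X_i^2+Y_i^2)\Big).$$
The remainder is $o(b)$, and the exceptional event has probability $o(b^2)$. Since $\mathbb EZ^4=O(k^{-2})$, we obtain $\hat\rho-\rho=Z+o(b)$ in $L^2$. Direct computation gives
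$$\mathbb EZ=0,\qquad \mathbb EZ^2=(1-\rho^2)^2/k .$$

**The rounding error.** For $i\le k$, put $\xi_i=[sX_i]-sX_i$ and $\xi_i'=[sY_i]-sY_i$. Since $s\to\infty$, equation (4) gives $\mathbb E\xi_1^2\to\frac1{12}$. Also $\mathbb E\xi_1X_1\to0$, because $[t]-t$ is periodic with mean zero. By Fact 2 and (4), the number $\chi=12\,\mathbb E\xi_1\xi_1'$ lies between $0$ and $\rho$.

Each coordinate of $z-ru-\xi$ has absolute value at most $1$. On the event of Lemma 3, therefore,
$$\|z-ru-\xi\|^2\le\sum_{i\le k}(O_i+Cs\eta\Lambda_i).$$
The right side has mean $O(ks\eta)=o(k)$. By Chebyshev's inequality, $\langle\xi,u\rangle=o(\sqrt k)$ in probability.

Write $z=au+f$ and $z'=a'u'+f'$, with $f\perp u$ and $f'\perp u'$. The last two estimates give $\|f-\xi\|=o(\sqrt k)$ in probability. The same argument gives $\|f'-\xi'\|=o(\sqrt k)$. By the law of large numbers,
$$\|f\|^2=\frac k{12}+o(k),\qquad\|f'\|^2=\frac k{12}+o(k),\qquad\langle f,f'\rangle=\frac{k\chi}{12}+o(k) \tag{7}$$
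in probability. Since $\|f\|^2,\|f'\|^2\le k/4$, these estimates also hold in $L^2$.

**Combining the errors.** We have
$$\langle z,z'\rangle=aa'\hat\rho+a\langle u,f'\rangle+a'\langle f,u'\rangle+\langle f,f'\rangle .$$
The law of $(u,u')$ is rotation invariant in $\mathbb R^k$, and $f$ is a function of $u$. Hence
$$\mathbb E\langle f,u'\rangle^2\le\frac{\mathbb E\|f\|^2}{k-1}\le1,$$
and likewise for $\langle u,f'\rangle$. Since $0\le a,a'\le\sqrt\alpha$, the two middle terms have $L^2$ norm at most $\sqrt\alpha=o(k)$. The padding also contributes $O(\sqrt\alpha)$.

By Lemma 2, $a^2=\alpha-\|f\|^2+O(\sqrt\alpha)$, and likewise for $a'$. So
$$aa'=\alpha-\tfrac12\big(\|f\|^2+\|f'\|^2\big)+O(\sqrt\alpha+k^2/\alpha).$$
Together with (7), this gives $\Delta=Z-b(\rho-\chi)+o(b)$ in $L^2$. Hence
$$\mathbb E\Delta^2\le b^2\big((1-\rho^2)^2+\rho^2+o(1)\big)\le(1+o(1))\,b^2 .$$

### D.2. Lower Bound

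Let $T$ map into $\mathcal L^D_\alpha$. We may assume $\operatorname{rms}(T)\le\alpha^{-1/3}$. Put $\epsilon=\operatorname{rms}(T)+C/\sqrt d$, where $C\ge1$ is the constant in (2). Since $d\ge\alpha$, the added term is $o(\alpha^{-1/3})$, so it suffices to bound $\epsilon$ from below.

Let $s_i=\|T_i^{=1}\|_2$ and $n_i=\|T_i-T_i^{=1}\|_2^2$. At $\rho=\frac12$, inequality (2) gives $\frac38(1-w_1)\le\epsilon$. Hence
$$\sum_in_i\le3\epsilon\alpha . \tag{8}$$
Inequality (2) also gives $(\rho-\rho^J)\sum_{j>J}w_j\le\epsilon$ for every $J\ge1$. Fix $\zeta>0$. Choosing $\rho$ close to $1$, and then $J=J(\zeta)$ large, we obtain
$$\sum_{j>J}w_j\le(1+\zeta)\epsilon . \tag{9}$$
Let $I=\{i:s_i\ge R\}$, where $R=R(\zeta)$ is a large constant.

**Each coordinate in $I$ has high-degree mass almost $1/12$.** Let $h$ be the part of $T_i$ of degree at most $J$. Write $h(X)=s_i\langle X,e\rangle+g(X)$, where $e$ is a unit vector and $\|g\|_2^2\le n_i$. Put
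$$\omega(t)=\operatorname{dist}(t,\mathbb Z)^2-\tfrac1{12},\qquad \Psi(t)=\int_0^t\omega .$$
Both functions are bounded by $1$ in absolute value. Gaussian integration by parts in the direction $e$ gives
$$\mathbb E\big[\omega(h)(s_i+\partial_eg)\big]=\mathbb E\big[\Psi(h)\langle X,e\rangle\big].$$
By Fact 2,
$$s_i\,|\mathbb E\omega(h)|\le1+\sqrt{Jn_i}\le2+Jn_i .$$
Since $T_i$ is integer-valued, for $i\in I$ we get
$$\|T_i-h\|_2^2\ge\mathbb E\operatorname{dist}(h,\mathbb Z)^2\ge\frac1{12}-\frac{2+Jn_i}{R}.$$
Sum over $I$ and use (8) and (9). For $R$ large enough,
$$|I|\le12(1+2\zeta)\epsilon\alpha . \tag{10}$$

**The other coordinates carry little mass.** If $s_i<R$, then
$$n_i\ge\mathbb E\operatorname{dist}(s_iX_1,\mathbb Z)^2\ge s_i^2\,\mathbb E\big[X_1^2\mathbf 1\{|X_1|\le1/(2R)\}\big].$$
With (8), this gives $\sum_{i\notin I}\|T_i\|_2^2=O_R(\epsilon\alpha)=o(\alpha)$.

**Independent pairs.** Let $M=\mathbb E\,(TX)(TX)^{\mathsf T}$, and let $M_I$ be its principal submatrix on $I$. We have just shown that $\operatorname{tr}M_I=(1-o(1))\alpha$. For independent $X,Y$ we have $\mathbb E\cos^2\Theta=1/d$. Lemma 1(b) and the triangle inequality then give
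$$\epsilon^2\alpha^2\ge\mathbb E\langle TX,TY\rangle^2=\|M\|_F^2\ge\frac{(\operatorname{tr}M_I)^2}{|I|}=\frac{(1-o(1))\alpha^2}{|I|}.$$
With (10), this yields $12(1+2\zeta)\epsilon^3\alpha\ge1-o(1)$. Since $\zeta$ was arbitrary, the proposition follows. ∎

## E. Proof of Proposition 4

Fix $\rho=0.77$. For a function $f$, let $f^{\mathrm o}(g)=\frac12(f(g)-f(-g))$, and put
$$\mathcal B(f)=\mathbb Ef^{\mathrm o}(X)f^{\mathrm o}(Y)=\sum_{j\text{ odd}}\rho^j\|f^{=j}\|_2^2 .$$
This is a convex function of $f$.

**Lemma 8.** *Every $f:\mathbb R^d\to\{0,\pm1\}$ satisfies $\mathcal B(f)\le0.66\,\|f\|_1$.*

The proposition follows from this lemma. For ternary $T$ we have $\sum_i\|T_i\|_1=\alpha$, so the left side of (2) is at most $0.66$. An $(\epsilon,\delta)$-isometry has $\mathbb E|\Delta|\le\epsilon+2\delta$ at every angle. Hence
$$0.66\ge0.77-\epsilon-2\delta-C/\sqrt d .$$

*Proof of Lemma 8.* For $t\ge0$, let $f_t(v)=\operatorname{sgn}(v)\mathbf 1\{|v|>t\}$ and $p=2\Phi(-t)$. Define $F(p)=\mathbb Ef_t(X_1)f_t(Y_1)$, with $F(0)=0$.

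An odd ternary function has the form $g=\mathbf 1_A-\mathbf 1_{-A}$, with $A$ and $-A$ disjoint. By both parts of Fact 4,
$$\mathcal B(g)=2\Pr[X\in A,Y\in A]-2\Pr[X\in A,Y\in-A]\le F(\|g\|_1).$$
For a general ternary $f$, write $f^{\mathrm o}=\frac12(g_1+g_2)$, where $g_1=\operatorname{sgn}f^{\mathrm o}$ and $g_2=f^{\mathrm o}\mathbf 1\{|f^{\mathrm o}|=1\}$. Both are odd and ternary, and
$$\tfrac12(\|g_1\|_1+\|g_2\|_1)=\|f^{\mathrm o}\|_1\le\|f\|_1 .$$
By convexity, it suffices to prove $F(p)\le0.66\,p$ for $0<p\le1$.

Put $\tau=\sqrt{(1-\rho)/(1+\rho)}$. Differentiating in $t$ gives
$$F'(p)=2\,\mathbb E[f_t(Y_1)\mid X_1=t]=q(t):=2\big(\Phi(t/\tau)-\Phi(t\tau)\big).$$
In particular, $F(p)=\int_t^\infty2\phi(v)q(v)\,dv$. The derivative $q'(t)=2(\phi(t/\tau)/\tau-\tau\phi(t\tau))$ changes sign once, from positive to negative. So $F'$ first increases and then decreases as a function of $p$.

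Take $t_0=0.4505$ and $p_0=2\Phi(-t_0)$. Evaluating these one-dimensional expressions gives
$$q'(t_0)>0.7,\qquad 0.6590<\frac{F(p_0)}{p_0}<0.6594,\qquad 0.6595<F'(p_0)<0.6597 .$$
The first inequality places $p_0$ on the decreasing branch of $F'$.

The function $pF'(p)-F(p)$ tends to $0$ as $p\to0$ and has derivative $pF''(p)$, so it first rises and then falls. It is positive at $p_0$, and hence on all of $(0,p_0]$. Thus $F(p)/p$ increases on that interval and stays below $0.66$ there. For $p>p_0$,
$$F(p)\le F(p_0)+(p-p_0)F'(p_0)<0.66\,p . \qquad ∎$$
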